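# The effective sample size of a bipartite experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bipartite experiment, one population is randomized and another is measured. We ask how accurately the total treatment effect can be estimated on a given graph, assuming bounded outcomes but no outcome model and no sparsity. We define an effective sample size $N$ from the probabilities that subpopulations of the $n$ outcome units contain no fully treated unit, or no fully untreated unit. We obtain four results. First, under any known design, $N^{-1/2}$ is the smallest sub-Gaussian error scale that any estimator can guarantee, up to a factor $O(\log^{3/2}n)$. Second, consider Bernoulli randomization with probabilities bounded away from 0 and 1, and estimators that are monotone in the outcomes. Up to logarithmic factors, the minimax mean squared error is $1/N$, and the same subpopulation probabilities give the shortest fixed-length confidence interval at every sufficiently high confidence level. Third, weights that attain this mean squared error can be computed by simulation and convex programming. Fourth, the Hájek estimator can be inconsistent when $N$ grows polynomially in $n$, and the second result is false without monotonicity.

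## 1. Introduction to the limits of estimation in bipartite experiments

A bipartite experiment assigns treatments to intervention units, such as power plants or products, and records responses on outcome units, such as neighborhoods or customers. A known graph specifies which treatments can affect which responses (Zigler and Papadogeorgou, 2021). A common target is the total treatment effect, which compares treating all intervention units with treating none.

Much of the literature estimates this effect through an exposure or outcome model (Doudchenko et al., 2020; Harshaw et al., 2023). Lu et al. (2025) removed such models. Under Bernoulli randomization, they proved that the Hájek estimator is consistent when outcome units have bounded degree and no intervention unit reaches a fixed fraction of them. Under further sparsity and non-degeneracy conditions, they obtained conservative Wald intervals. Their results do not say what accuracy is possible on other graphs, or whether the Hájek estimator attains it.

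Recent minimax results give partial answers. Kandiros et al. (2026) bounded the risk of network experiments when the design can also be chosen. The closest work is Karwa and Airoldi (2026), who also studied a fixed design. They derived lower bounds from the probabilities that sets of potential outcomes are jointly missing, and gave sufficient conditions for the Horvitz–Thompson estimator to be rate optimal. For a known sampling distribution, Chen et al. (2020) computed a nearly best linear estimator by semidefinite programming. They asked which interpretable features of that distribution control the error.

We show that the *logarithms* of the joint missingness probabilities govern the attainable accuracy. Our contributions, all for bounded outcomes, are as follows.

First, we turn missingness probabilities into an upper bound. If every large subpopulation is very likely to contain even one observed unit, then the observed units can be reweighted to represent the whole population. The resulting sub-Gaussian guarantee is optimal among all estimators, on every graph and under every design, up to a logarithmic factor.

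Second, under Bernoulli randomization, we prove a matching lower bound for monotone estimators at each fixed, sufficiently high confidence level. A subpopulation that is missed only with exponentially small probability still limits the accuracy of a 95% interval. We also express the rate through the number of disjoint fully exposed neighborhoods.

Third, we construct a feasible estimator with a computable finite-sample bound on its mean squared error.

Fourth, we give graphs with logarithmic outcome degrees on which the Hájek estimator is inconsistent although a polynomial rate is attainable. On other such graphs, negative weights beat every monotone estimator by a polynomial factor in mean squared error. The restriction in our second result is therefore necessary.

We use the following notation. Write $[n]=\{1,\dots,n\}$, and let $u\in\mathbb R^n$ have all entries $1/n$. The norm $\|\cdot\|$ is Euclidean, $\langle\cdot,\cdot\rangle$ is the trace inner product, and logarithms are natural unless a base is shown. Throughout, $n\ge2$ and
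$$
L_n=\lceil\log_2(2n)\rceil\{\log(4n)\}^{1/2}.
$$

## 2. Setup: potential outcomes, randomization, estimators, and effective sample size

### 2.1 Potential outcomes and treatment assignment

We follow the framework of Lu et al. (2025). There are $m$ intervention units and $n$ outcome units. Outcome unit $i$ is attached to a nonempty set $\mathcal G_{+i}\subset[m]$ of size $G_{+i}$. Intervention unit $k$ is attached to a set $\mathcal G_{k+}\subset[n]$ of size $G_{k+}$. The assignment $Z\in\{0,1\}^m$ has a known distribution, called the design. We observe $Z$ and $Y_i=Y_i(Z)$ for all $i$. The estimand is $\tau=\mu_1-\mu_0$, where
$$
\mu_1=n^{-1}\sum_{i=1}^nY_i(\mathbf 1_m),\qquad \mu_0=n^{-1}\sum_{i=1}^nY_i(\mathbf 0_m).
$$

**Assumption 1.** Each $Y_i(\cdot)$ depends on the assignment only through the coordinates in $\mathcal G_{+i}$.

**Assumption 2.** All potential outcomes lie in $[0,1]$.

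We write $\sup_Y$ for the supremum over potential outcomes satisfying both assumptions. Our upper bounds hold for every design. The fixed-level lower bound uses the following one.

**Assumption 3.** The $Z_k$ are independent, with $p_0\le P(Z_k=1)\le1-p_0$ for some $p_0\in(0,1/2]$.

Under Assumption 3, put
$$
d=\min\Big\{\max_iG_{+i},\ p_0^{-1}\log(4n)\Big\}.
$$
For fixed $p_0$, we have $d=O(\log n)$ on every graph.

### 2.2 Classes of estimators

Let $\mathcal E_1$ be the set of outcome units whose intervention units are all treated, and $\mathcal E_0$ the set whose intervention units are all untreated.

A *weighted contrast* is an estimator $\hat\mu_1-\hat\mu_0$ with $\hat\mu_z=\sum_iw_{z,i}(Z)Y_i$, where $w_z(Z)$ is a probability vector supported on $\mathcal E_z$. If $\mathcal E_z$ is empty, we set $w_z=0$ and $\hat\mu_z=1/2$. The Hájek estimator takes $w_{z,i}$ proportional to $1/P(i\in\mathcal E_z)$ on $\mathcal E_z$.

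An estimator is *monotone* if, for each $Z$, it is nondecreasing in the outcomes of $\mathcal E_1$ and nonincreasing in those of $\mathcal E_0$. It may be biased or nonlinear, and it may use the other outcomes in any way. Weighted contrasts and Horvitz–Thompson estimators are monotone.

### 2.3 Effective sample size

For a nonempty subpopulation $B\subset[n]$ and an arm $z\in\{0,1\}$, define the *miss exponent*
$$
I_z(B)=-\log P(\mathcal E_z\cap B=\varnothing)\in[0,\infty].
$$

**Definition 2.1.** The *effective sample size* and the *error profile* are
$$
N=\min_{z,B}\frac{1+I_z(B)}{(|B|/n)^2},\qquad
r(t)=\max_{z,B}\frac{|B|}{n}\left\{\frac{t}{t+I_z(B)}\right\}^{1/2}\quad(t\ge1).
$$

Both depend only on the graph and the design. The function $r(t)$ is nondecreasing, $r(t)/\sqrt t$ is nonincreasing, and $r(1)=N^{-1/2}$. Each single unit is missed by one of the arms with probability at least $1/2$, so $1/(2n)\le r(t)\le1$.

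**Example 1 (Equal clusters).** Assign $m$ clusters of equal size by fair coin flips. A set $B$ that meets $j$ clusters has $I_z(B)=j\log2$ and $|B|/n\le j/m$. Hence $N=1+m\log2$.

## 3. Estimation and inference

### 3.1 An upper bound for every design

**Theorem 3.1 (Attainable accuracy).** Under Assumptions 1 and 2, the following hold for every graph and every design.

(a) For each $t\ge1$, there is a weighted contrast $\hat\tau_t$ such that
$$
\sup_YP\{|\hat\tau_t-\tau|>22L_nr(t)\}\le2e^{-2t}.
$$
Moreover, $\sup_YE(\hat\tau_1-\tau)^2\le(22L_n)^2/N$.

(b) There is a single monotone estimator $\tilde\tau$ such that
$$
\sup_YP\{|\tilde\tau-\tau|>63L_nr(t)\}\le e^{-t}\qquad\text{for all }t\ge1.
$$

The theorem needs no lower bound on individual exposure probabilities. It follows from a result on arbitrary sampling designs, proved in Section A of the supplementary material. The proof shows that if no weighting balances the sample, then the sample misses a large set with a short description. A union bound over such descriptions makes this unlikely.

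### 3.2 A lower bound under Bernoulli randomization

A two-point argument can use a set $B$ at confidence level $1-\alpha$ only if $B$ is missed with probability at least of order $\alpha$. The next theorem uses every $B$.

**Theorem 3.2 (Unavoidable error).** Under Assumptions 1–3, there is a constant $c>0$, depending only on $p_0$, with the following property. If $0<\alpha\le p_0/4$ and a monotone estimator satisfies $\sup_YP(|\hat\tau-\tau|>h)\le\alpha$, then
$$
h\ge\frac cd\,r\{\log(1/\alpha)\}.
$$

For fair coin flips, this covers all confidence levels of at least 87.5%.

The reason is geometric. Under independent assignment, a typical $Z$ is within convex distance of order $I_1(B)^{1/2}$ of the assignments that miss $B$. Thus all fully treated units of $B$ are attached to a small bottleneck of intervention units. A monotone estimator cannot separate a rise in all outcomes of $B$ from a rise caused by that bottleneck.

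### 3.3 Minimax rates

Define
$$
\begin{aligned}
\sigma_{\rm all}&=\inf\big\{\sigma:\text{some }\hat\tau\text{ has }\sup\nolimits_YP(|\hat\tau-\tau|>\sigma\sqrt t)\le e^{-t}\text{ for all }t\ge1\big\},\\
h_{\rm mon}(\alpha)&=\inf\big\{h:\text{some monotone }\hat\tau\text{ has }\sup\nolimits_YP(|\hat\tau-\tau|>h)\le\alpha\big\},\\
R_{\rm mon}&=\inf_{\text{monotone }\hat\tau}\ \sup\nolimits_YE(\hat\tau-\tau)^2.
\end{aligned}
$$
The first is a sub-Gaussian criterion in the spirit of Devroye et al. (2016). It places no restriction on the estimator.

**Theorem 3.3 (Minimax rates on every graph).** Suppose that Assumptions 1 and 2 hold.

(a) For every design,
$$
\frac1{2\sqrt N}\le\sigma_{\rm all}\le\frac{63L_n}{\sqrt N}.
$$

(b) Under Assumption 3, there is $c=c(p_0)>0$ such that
$$
\frac{c}{d^2N}\le R_{\rm mon}\le\frac{(22L_n)^2}{N},
$$
and, for every $0<\alpha\le p_0/4$,
$$
\frac cd\,r\{\log(1/\alpha)\}\le h_{\rm mon}(\alpha)\le22L_n\,r\{\log(1/\alpha)\}.
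$$

The theorem also applies to network experiments with arbitrary neighborhood interference. There $m=n$, and $\mathcal G_{+i}$ is the closed neighborhood of $i$.

### 3.4 Interpretation through disjoint neighborhoods

Let $M_z(B)$ be the expected maximum number of units in $\mathcal E_z\cap B$ whose sets $\mathcal G_{+i}$ are pairwise disjoint.

**Proposition 3.1.** Under Assumption 3,
$$
\frac{M_z(B)-1/4}{4d}\le I_z(B)\le\log4+2d\,M_z(B)\log(1+nd/p_0).
$$

Thus, for fixed $p_0$, replacing $I_z$ by $M_z$ changes $r(t)$ by a factor $O(\log n)$. Up to logarithmic factors,
$$
R_{\rm mon}\approx\max_{z,B}\frac{(|B|/n)^2}{1+M_z(B)}.
$$
The sample size that matters in a subpopulation is its number of exposed units with disjoint neighborhoods.

## 4. A feasible estimator

Theorem 3.1 is an existence result. We now attain its mean squared error bound, up to a constant, without computing $N$. The method adapts the semidefinite relaxation of Chen et al. (2020) to nonnegative weights. It uses online gradient steps (Zinkevich, 2003), as did Brown-Cohen (2021).

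Fix an arm $z$. For an $n\times n$ correlation matrix $\Gamma$, let $w_\Gamma(Z)$ minimize $(w-u)^\top\Gamma(w-u)$ over probability vectors supported on $\mathcal E_z$. Set $w_\Gamma=0$ if $\mathcal E_z$ is empty.

Given $\beta\in(0,1)$, let $S=\lceil16n^6\log(e/\beta)\rceil$. Simulate independent assignments $Z^{(1)},\dots,Z^{(S)}$ from the design. Starting with $\Gamma_1$ equal to the identity, compute
$$
A_j=\{w_{\Gamma_j}(Z^{(j)})-u\}\{w_{\Gamma_j}(Z^{(j)})-u\}^\top,
$$
and let $\Gamma_{j+1}$ be the correlation matrix nearest to $\Gamma_j+nS^{-1/2}A_j$ in Frobenius norm. For the actual assignment, put
$$
w_z(Z)=S^{-1}\sum_{j=1}^Sw_{\Gamma_j}(Z),\qquad
\hat v_z=S^{-1}\sum_{j=1}^S\langle\Gamma_j,A_j\rangle+2n^{-2}.
$$
Let $\hat\tau$ be the resulting weighted contrast, and let $\hat v=(\hat v_1^{1/2}+\hat v_0^{1/2})^2/4$.

**Proposition 4.1.** Under Assumptions 1 and 2 and any design, with probability at least $1-2\beta$ over the simulation,
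$$
\sup_YE_Z(\hat\tau-\tau)^2\le\hat v\le CL_n^2/N,
$$
where $C$ is an absolute constant.

On this event, $\hat\tau\pm(\hat v/\alpha)^{1/2}$ has finite-sample coverage at least $1-\alpha$. Under Assumption 3 and for fixed $\alpha\le p_0/4$, its half-length is within logarithmic factors of $h_{\rm mon}(\alpha)$. The procedure solves polynomially many convex programs of polynomial size. We have not optimized $S$.

## 5. Examples

### 5.1 Bounded outcome degrees

Suppose that Assumption 3 holds and $\max_iG_{+i}\le D$. Put $V=\sum_k(G_{k+}/n)^2$. With constants depending on $D$ and $p_0$,
$$
cV/\log(2m)\le1/N\le CV.
$$
For the upper bound, apply Theorem 3.3(b) to the Horvitz–Thompson estimator. Its variance is at most $CV$, because at most $n^2V$ ordered pairs of outcome units share an intervention unit.

For the lower bound, order the intervention units by decreasing degree, and let $B$ contain the outcome units attached to the first $j$. Then $|B|\ge jG_{j+}/D$ and $I_1(B)\le j\log(1/p_0)$. Hence $(G_{j+}/n)^2\le C/(jN)$, and we sum over $j$.

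In the bounded-degree setting of Lu et al. (2025), inverse probability weighting therefore attains the rate $1/N$ up to a logarithm.

### 5.2 Failure of the Hájek estimator

The *block graph* has $K$ disjoint blocks of $2s$ intervention units. It has one outcome unit for each $s$-element subset of each block. For instance, a block may be a product category and an outcome unit a customer who views half of its products.

**Proposition 5.1.** Under fair coin flips, the block graph has $N\ge K/2$. There is a sequence of block graphs with $n\to\infty$, $s=O(\log n)$ and $K\ge n^{1/24}$ on which the worst-case mean squared error of the Hájek estimator stays bounded away from zero.

In this sequence, each intervention unit reaches a fraction $1/(2K)$ of the outcome units and shares outcome units with only $O(\log n)$ others. The Hájek estimator fails because one unusually well-treated block can receive a constant share of the weight.

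### 5.3 The role of monotonicity

**Proposition 5.2.** There are $c>0$ and a sequence of graphs with $n\to\infty$ and $\max_iG_{+i}=O(\log n)$ such that, under fair coin flips, an unbiased linear estimator satisfies
$$
\sup_YE(\hat\tau-\tau)^2\le n^{-c}R_{\rm mon}.
$$

The estimator uses negative weights to cancel the errors of two bottlenecks. By Theorem 3.3(a), its tails cannot be uniformly sub-Gaussian at the scale of its worst-case root mean squared error.

## 6. Discussion

For bounded outcomes, the miss exponents determine the optimal sub-Gaussian accuracy of any bipartite experiment up to a logarithmic factor. Under Assumption 3, they likewise determine the mean squared error and interval length attainable by monotone estimators.

Several questions remain. First, we do not know the sharp logarithmic factors. Second, we do not characterize the mean squared error over all estimators, which can be polynomially smaller than $1/N$ by Proposition 5.2. Regression adjustment with estimated coefficients need not be monotone, so in general only Theorem 3.3(a) constrains it. Third, we have no efficient algorithm for the estimator in Theorem 3.1(b). Finally, our guarantees are worst-case. A central limit theorem for the optimized weights could give intervals that adapt to the actual outcomes.

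## References

Brown-Cohen, J. (2021). Faster algorithms and constant lower bounds for the worst-case expected error. *Advances in Neural Information Processing Systems*, 34.

Chen, J. Y., Valiant, G., and Valiant, P. (2020). Worst-case analysis for randomly collected data. *Advances in Neural Information Processing Systems*, 33.

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics*, 44:2695–2725.

Doudchenko, N., Zhang, M., Drynkin, E., Airoldi, E., Mirrokni, V., and Pouget-Abadie, J. (2020). Causal inference with bipartite designs. arXiv:2010.02108.

Harshaw, C., Sävje, F., Eisenstat, D., Mirrokni, V., and Pouget-Abadie, J. (2023). Design and analysis of bipartite experiments under a linear exposure-response model. *Electronic Journal of Statistics*, 17:464–518.

Kandiros, V., Harshaw, C., and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

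Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Lu, S., Shi, L., Fang, Y., Zhang, W., and Ding, P. (2025). Design-based causal inference in bipartite experiments. arXiv preprint.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–160.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2:527–550.

Zigler, C. M. and Papadogeorgou, G. (2021). Bipartite causal inference with interference. *Statistical Science*, 36:109–123.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *International Conference on Machine Learning*.

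---

# Supplementary Material

Section A proves a general theorem on sampling from a finite population. Section B gives two lemmas and the proofs of the results in the main text.

## A. From missing probabilities to mean estimation

### A.1 A general theorem

**Theorem A.1.** Let $t\ge1$ and $r\in[1/(2n),1]$. Suppose that a random set $\mathcal E\subset[n]$ satisfies
$$
P(\mathcal E\cap B=\varnothing)\le\exp\{t-t|B|^2/(nr)^2\}\qquad\text{for all }B\subset[n].\tag{A.1}
$$
Then each nonempty value of $\mathcal E$ supports a probability vector $w(\mathcal E)$ with the following property. Put $\hat\mu(y)=w(\mathcal E)^\top y$, and $\hat\mu(y)=1/2$ if $\mathcal E$ is empty. For all $y\in[0,1]^n$,
$$
E\exp\left\{\frac{t\,|\hat\mu(y)-u^\top y|}{L_nr}\right\}\le e^{9t}.
$$

We need an approximation lemma. It adapts the use of online algorithms to bound covering numbers in margin theory (Zhang, 2002).

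**Lemma A.1.** Let $\Pi$ and $Q$ be distributions on $\{0,1\}^n$ with $b=\mathrm{KL}(Q\,\|\,\Pi)<\infty$. Put $\psi(\theta)=\log E_\Pi e^{\theta^\top y}$ and $g=E_Qy$. For each $\gamma>0$, there is $v\in\mathbb Z^n$ such that
$$
\|v\|_1\le b/(2\gamma^2),\qquad\|\nabla\psi(4\gamma v)-g\|_\infty\le\gamma.
$$

*Proof.* Let $f(\theta)=\psi(\theta)-\theta^\top g$. Then $f(0)=0$, and the variational formula for relative entropy gives $f\ge-b$. Also $\partial_i^2f\le1/4$, since it is the variance of a binary variable.

Start at $\theta=0$. While some $|\partial_if(\theta)|>\gamma$, move $\theta_i$ by $4\gamma$ in the descending direction. Each move lowers $f$ by more than $4\gamma^2-(4\gamma)^2/8=2\gamma^2$. The process therefore stops within $b/(2\gamma^2)$ moves. $\square$

### A.2 Proof of Theorem A.1

Put $\lambda=t/(L_nr)$ and $J=\lceil\log_2(2n)\rceil$. Then $2^{-J}\le r$ and $L_n\ge2.8$. In Steps I–III, fix a distribution $\Pi$ on $\{0,1\}^n$ and define $\psi$ as in Lemma A.1.

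**Step I. A fixed family of test sets.** For $j\ge1$, $v\in\mathbb Z^n$ and $l\in[2^j]$, define
$$
B(j,v,l)=\{i:\partial_i\psi(4\cdot2^{-j}v)<l2^{-j}\},\qquad
\ell(j,v)=\|v\|_1\log(4n)+3j.
$$
These sets do not depend on $\mathcal E$. At most $(2n)^q$ integer vectors have $\|v\|_1=q$. Hence
$$
\sum_{j,v,l}e^{-\ell(j,v)}\le2\sum_{j\ge1}2^je^{-3j}<1.
$$

Let $X$ be the positive part of the supremum of
$$
t|B(j,v,l)|^2/(nr)^2-t-\ell(j,v)
$$
over triples with $B(j,v,l)\cap\mathcal E=\varnothing$. By (A.1) and a union bound, $P(X>x)\le e^{-x}$ for $x\ge0$. Thus $Ee^{X/2}\le2$. By the definition of $X$, every missed test set satisfies
$$
|B(j,v,l)|/n\le r\big[1+\{X+\ell(j,v)\}/t\big]^{1/2}.\tag{A.2}
$$

**Step II. The best weights for $\Pi$.** For nonempty $\mathcal E$, let $w$ minimize $\psi\{\lambda(w-u)\}$ over probability vectors supported on $\mathcal E$. Let $Q$ have density proportional to $e^{\lambda(w-u)^\top y}$ with respect to $\Pi$. Put
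$$
g=E_Qy,\qquad a=w^\top g,\qquad b=\mathrm{KL}(Q\,\|\,\Pi).
$$
The gradient of the objective is $\lambda g$. First-order optimality and the definition of $b$ give
$$
g_i\ge a\quad(i\in\mathcal E),\qquad
\psi\{\lambda(w-u)\}=\lambda(a-u^\top g)-b.\tag{A.3}
$$

**Step III. Few coordinates of $g$ lie far below $a$.** Fix $j\ge1$ and $\gamma=2^{-j}$, and take $v$ from Lemma A.1. Suppose that $\{i:g_i\le a-3\gamma\}$ is nonempty. Then $3\gamma\le a\le1$, so some $l\in[2^j]$ satisfies $a-2\gamma<l\gamma\le a-\gamma$.

By Lemma A.1, $B(j,v,l)$ contains $\{i:g_i\le a-3\gamma\}$. By Lemma A.1 and (A.3), it is disjoint from $\mathcal E$. Using (A.2) and $t\ge1$, we obtain
$$
\frac{|\{i:g_i\le a-3\cdot2^{-j}\}|}{n}
\le r\left\{1+\sqrt{\frac Xt}+\sqrt{3j}+2^j\sqrt{\frac{b\log(4n)}{2t}}\right\}.
$$
This bound also holds when the set on the left is empty.

Every $x\le1$ satisfies
$$
x\le3\cdot2^{-J}+\sum_{j=1}^J3\cdot2^{-j}\,\mathbb 1\{x\ge3\cdot2^{-j}\}.
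$$
Apply this to $x=a-g_i$ and average over $i$. Since $\sum_{j\ge1}2^{-j}\sqrt{3j}\le\sqrt6$,
$$
a-u^\top g\le r\left\{14+3\sqrt{X/t}+3L_n\sqrt{b/(2t)}\right\}.
$$
Substitution in (A.3) gives
$$
\begin{aligned}
\psi\{\lambda(w-u)\}
&\le\frac{14t}{L_n}+\frac{3\sqrt{tX}}{L_n}+3\sqrt{tb/2}-b\\
&\le\frac{14t}{L_n}+\frac X2+\frac{9t}{2L_n^2}+\frac{9t}8
\ \le\ 7t+\frac X2.
\end{aligned}
$$
Therefore, for every $\Pi$, some weight rule satisfies
$$
E_\Pi E\left[e^{\lambda\{w(\mathcal E)-u\}^\top y}\,\mathbb 1\{\mathcal E\ne\varnothing\}\right]\le2e^{7t}.\tag{A.4}
$$

**Step IV. One rule for all outcomes.** The weight rules form a finite product of simplices. The left side of (A.4) is continuous and convex in the rule, and linear in $\Pi$. By the minimax theorem, one rule satisfies (A.4) for all $\Pi$, and hence for each $y\in\{0,1\}^n$.

Convexity in $y$ extends the bound to $[0,1]^n$. Replacing $y$ by $\mathbf 1_n-y$ gives the same bound with the opposite sign in the exponent.

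Finally, (A.1) with $B=[n]$ shows that the empty sample contributes at most $e^{t-t/r^2+\lambda/2}\le e^t$. The total is at most $4e^{7t}+e^t\le e^{9t}$. $\square$

## B. Proofs

### B.1 Two lemmas

The first lemma is the usual two-point argument; compare Karwa and Airoldi (2026).

**Lemma B.1.** If an estimator satisfies $\sup_YP(|\hat\tau-\tau|>h)\le\alpha$ and $e^{-I_z(B)}>2\alpha$, then $h\ge|B|/(2n)$.

*Proof.* Compare the table of zero potential outcomes with the table that equals one exactly for units of $B$ under full exposure to arm $z$. The two effects differ by $|B|/n$, and the data agree whenever $\mathcal E_z$ misses $B$. If $2h<|B|/n$, the two error probabilities sum to at least $e^{-I_z(B)}>2\alpha$, a contradiction. $\square$

**Lemma B.2.** Under Assumption 3, for each $z$ and $B$ there is a function $x(Z)\in[0,1]^m$ such that
$$
\sum_{k\in\mathcal G_{+i}}x_k(Z)\ge1\quad(i\in\mathcal E_z\cap B),\qquad E\|x(Z)\|^2\le4I_z(B).
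$$

*Proof.* Let $\mathcal A$ be the set of assignments under which $\mathcal E_z$ misses $B$. It has positive probability. Let $x(Z)$ be the point of least norm in the convex hull of the vectors $(\mathbb 1\{Z_k\ne z'_k\})_{k\in[m]}$, where $z'\in\mathcal A$.

For any product measure, the convex distance inequality of Talagrand (1995, Theorem 4.1.1) states that $E\exp\{\|x(Z)\|^2/4\}\le1/P(\mathcal A)$. Jensen's inequality gives the moment bound.

If $i\in\mathcal E_z\cap B$, every $z'\in\mathcal A$ differs from $Z$ somewhere in $\mathcal G_{+i}$. The first inequality therefore holds at each generating vector, and hence on the convex hull. $\square$

We also use the following consequence of Assumption 3 and the definition of $d$:
$$
E\,|\{i\in\mathcal E_z:G_{+i}>d\}|\le1/4.\tag{B.1}
$$
Indeed, if any unit has $G_{+i}>d$, then $d=p_0^{-1}\log(4n)$. Such a unit lies in $\mathcal E_z$ with probability at most $e^{-p_0d}=1/(4n)$.

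### B.2 Proof of Theorem 3.1

**Part (a).** By Definition 2.1, both $\mathcal E_1$ and $\mathcal E_0$ satisfy (A.1) with $r=r(t)$. Theorem A.1 and Markov's inequality give
$$
P\{|\hat\mu_z-\mu_z|>11L_nr(t)\}\le e^{-2t}.
$$
A union bound over the arms proves the first claim.

For $t=1$, put $W=|\hat\mu_z-\mu_z|/\{L_nr(1)\}$. Then $P(W>9+x)\le e^{-x}$, so $(EW^2)^{1/2}\le9+\sqrt2<11$. The triangle inequality proves the second claim.

**Part (b).** We combine intervals across levels, as in Lepski's method and Devroye et al. (2016). Put $t_j=2^j$ and $h_j=22L_nr(t_j)$ for $j\ge0$.

Under any assignment of positive probability, one arm misses at least half the units. Thus $\lim_{t\to\infty}r(t)\ge1/2$, and $h_{j^*}\ge2$ for some finite $j^*$.

Start with $\tilde\tau_0=\hat\tau_{t_0}$. For $1\le j\le j^*$, let $\tilde\tau_j$ be the projection of $\tilde\tau_{j-1}$ onto the interval $\hat\tau_{t_j}\pm h_j$. This is the median of three monotone estimators, so it is monotone. It lies between $\tilde\tau_{j-1}$ and $\hat\tau_{t_j}$, and hence in $[-1,1]$. Set $\tilde\tau=\tilde\tau_{j^*}$.

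If the intervals with indices $j,\dots,j^*$ all contain $\tau$, then $|\tilde\tau_j-\tau|\le2h_j$, and later projections cannot increase this distance. Therefore
$$
P(|\tilde\tau-\tau|>2h_j)\le\sum_{l\ge j}2e^{-2t_l}\le e^{-t_j}.
$$
For $1\le t\le t_{j^*}$, choose $t_j\in[t,2t)$. Then $2h_j\le44\sqrt2L_nr(t)\le63L_nr(t)$. For larger $t$, use $|\tilde\tau-\tau|\le2\le h_{j^*}$. $\square$

### B.3 Proof of Theorem 3.2

Put $t=\log(1/\alpha)>1$, and let $(z,B)$ attain $r(t)$. By symmetry, take $z=1$. All constants below depend only on $p_0$.

**Step I. Remove units of high degree.** Let $B^+=\{i\in B:G_{+i}>d\}$. By (B.1), $B^+$ is missed with probability at least $3/4>2\alpha$. If $|B^+|\ge|B|/2$, Lemma B.1 gives $h\ge r(t)/4$, and we are done.

Otherwise, replace $B$ by $B\setminus B^+$. This keeps at least half of its units and does not increase $I=I_1(B)$. It now suffices to show that
$$
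h\ge c\,\delta|B|/n,\qquad\text{where}\quad\delta=\frac\varepsilon d\left(\frac t{t+I}\right)^{1/2},\tag{B.2}
$$
for a small constant $\varepsilon>0$ chosen below. Put $\kappa=128e^2/p_0^2$, and require $\varepsilon\le1/\kappa$.

**Step II. Two tables with ordered observations.** Let $F$ be the logistic distribution function. Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, independent of $Z$, and put
$$
\eta_i(\xi)=d^{-1}\sum_{k\in\mathcal G_{+i}}\xi_k.
$$
Take $x(Z)$ from Lemma B.2, let $\bar x=Ex(Z)$, and define
$$
\Delta_k(Z)=d\delta\{x_k(Z)-\kappa\bar x_k(1-Z_k)\}.
$$
Consider two tables of potential outcomes. For $i\in B$, set
$$
Y_i'(\mathbf 1_m)=F\{\eta_i(\xi)+\delta\},\qquad
Y_i''(\mathbf 1_m)=F\{\eta_i(\xi+\Delta)\}.
$$
In both tables, all other exposures and all other units have outcome zero. The second table depends on $Z$, and Step IV accounts for this dependence.

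If $i\in\mathcal E_1\cap B$, then $Z_k=1$ on $\mathcal G_{+i}$, so Lemma B.2 gives $\eta_i(\Delta)\ge\delta$. Monotonicity implies that the estimates under the two tables satisfy
$$
\hat\tau'\le\hat\tau''.\tag{B.3}
$$

**Step III. The effects are often in the opposite order.** Write $\eta_i=\eta_i(\xi)$. For $i\in B$, put
$$
a_i=\sum_{k\in\mathcal G_{+i}}x_k(Z),\qquad b_i=\sum_{k\in\mathcal G_{+i}}\bar x_k(1-Z_k).
$$
Both lie in $[0,d]$, so $\delta$, $\delta a_i$ and $\kappa\delta b_i$ are at most one. Since $|(\log F')'|\le1$, the derivative $F'$ is within a factor $e$ of $F'(\eta_i)$ on $[\eta_i-1,\eta_i+1]$. Adding and subtracting $F(\eta_i-\kappa\delta b_i)$ gives
$$
F(\eta_i+\delta)-F(\eta_i+\delta a_i-\kappa\delta b_i)
\ge\delta F'(\eta_i)\{e^{-1}(1+\kappa b_i)-ea_i\}.
$$
Define
$$
f=n^{-1}\sum_{i\in B}F'(\eta_i),\qquad
\omega_k=n^{-1}\sum_{i\in B\cap\mathcal G_{k+}}F'(\eta_i),\qquad
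A=\sum_k\omega_k\bar x_k.
$$
These depend on $\xi$ but not on $Z$. Summing over $i$ yields
$$
\tau'-\tau''\ge\delta\Big\{\frac fe+\frac\kappa e\sum_k\omega_k\bar x_k(1-Z_k)-e\sum_k\omega_kx_k(Z)\Big\}.\tag{B.4}
$$

Let $\mathcal H$ be the event that all of the following hold:

1. $\sum_k\omega_k\bar x_k(1-Z_k)\ge p_0A/8$;
2. $\sum_k\omega_kx_k(Z)\le16A/p_0$;
3. $\|x(Z)\|^2\le64I/p_0$;
4. $|B|^{-1}\sum_{i\in B}\eta_i^2\le16/p_0$;
5. $\Delta^\top\xi\le4\|\Delta\|/\sqrt{p_0}$.

Given $\xi$, the sum in condition 1 lies in $[0,A]$ and has mean at least $p_0A$. That condition therefore has probability at least $7p_0/8$. By Markov's inequality, each of conditions 2–4 fails with probability at most $p_0/16$. The same holds for condition 5, by Chebyshev's inequality given $Z$. Hence
$$
P(\mathcal H)\ge5p_0/8.
$$

On $\mathcal H$, the choice of $\kappa$ makes the last two terms in (B.4) sum to a nonnegative number. Condition 4 implies that at least half of $B$ has $|\eta_i|\le(32/p_0)^{1/2}$. Thus, for some $c_1>0$,
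$$
\tau'-\tau''\ge c_1\delta|B|/n\qquad\text{on }\mathcal H.\tag{B.5}
$$

**Step IV. Change of measure.** Suppose that $2h<c_1\delta|B|/n$. By (B.3) and (B.5), on $\mathcal H$ at least one of the two estimates has error greater than $h$. The first table is independent of $Z$, so
$$
P(|\hat\tau'-\tau'|>h)\le\alpha.
$$

For the second table, condition 3 and $\|\bar x\|\le2\sqrt I$ give $\|\Delta\|\le C_1\varepsilon\sqrt t$ on $\mathcal H$. Let $\phi$ be the density of $\xi$. By condition 5, on $\mathcal H$,
$$
\frac{\phi(\xi)}{\phi(\xi+\Delta)}=\exp(\Delta^\top\xi+\|\Delta\|^2/2)\le e^{C_2\varepsilon t}.
$$
For each fixed $Z$, the vector $\Delta$ is constant. Use the density bound, substitute $\zeta=\xi+\Delta$, and drop the restriction to $\mathcal H$. After averaging over $Z$, what remains is the error probability for the table $F\{\eta_i(\zeta)\}$, with $\zeta$ standard Gaussian and independent of $Z$. This is at most $\alpha$. Therefore
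$$
P(\mathcal H,\ |\hat\tau''-\tau''|>h)\le e^{C_2\varepsilon t}\alpha=\alpha^{1-C_2\varepsilon}.
$$

For $\varepsilon<1/C_2$, these bounds imply
$$
5p_0/8\le p_0/4+(p_0/4)^{1-C_2\varepsilon}.
$$
The right side tends to $p_0/2$ as $\varepsilon\to0$. A sufficiently small $\varepsilon$, depending only on $p_0$, gives a contradiction. This proves (B.2). $\square$

### B.4 Proof of Theorem 3.3

The upper bounds follow from Theorem 3.1, since $r(t)\le(t/N)^{1/2}$ and $2e^{-2t}\le e^{-t}$ for $t\ge1$.

For the lower bound in (a), let $(z,B)$ attain $N$ and take $t=1+I_z(B)$. Then $e^{-I_z(B)}>2e^{-t}$. Lemma B.1 gives $\sigma\sqrt t\ge|B|/(2n)$ for every feasible $\sigma$, so $\sigma\ge1/(2\sqrt N)$.

The lower bound on $h_{\rm mon}$ is Theorem 3.2. If a monotone estimator has worst-case mean squared error $R$, Markov's inequality lets us apply that theorem with $\alpha=p_0/4$ and $h=(R/\alpha)^{1/2}$. Since $r(t)\ge N^{-1/2}$, the bound on $R_{\rm mon}$ follows. $\square$

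### B.5 Proof of Proposition 3.1

Take $z=1$. By Lemma B.2 and the Cauchy–Schwarz inequality, each $i\in\mathcal E_1\cap B$ with $G_{+i}\le d$ has $\sum_{k\in\mathcal G_{+i}}x_k^2\ge1/d$. A disjoint family contains at most $d\|x\|^2$ such units. Taking expectations and using (B.1) gives $M_1(B)\le4dI_1(B)+1/4$.

Conversely, use Markov's inequality and (B.1). With probability at least $1/4$, a maximum disjoint family has at most $2M_1(B)$ members and no unit of degree above $d$ is fully treated. On this event, the union $U$ of the family's neighborhoods has at most $q=\lfloor2dM_1(B)\rfloor$ elements. By maximality, $U$ meets the neighborhood of every unit in $\mathcal E_1\cap B$.

Switching $U$ to control gives an assignment that misses $B$. The original assignment has at most $p_0^{-|U|}$ times its probability. The original is determined by the new assignment and $U$, and $U$ is drawn from a fixed set of at most $nd$ intervention units. Hence
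$$
\frac14\le e^{-I_1(B)}\sum_{j=0}^q(nd/p_0)^j\le e^{-I_1(B)}(1+nd/p_0)^q.\qquad\square
$$

### B.6 Proof of Proposition 4.1

Fix an arm. Every correlation matrix $\Gamma$ satisfies $\|\Gamma-\Gamma_1\|_F\le n$ and $0\le\langle\Gamma,A_j\rangle\le4$. Also $\|A_j\|_F\le1$. With $\rho=nS^{-1/2}$, the projection step gives
$$
\|\Gamma-\Gamma_{j+1}\|_F^2\le\|\Gamma-\Gamma_j\|_F^2-2\rho\langle\Gamma-\Gamma_j,A_j\rangle+\rho^2.
$$
Summing over $j$,
$$
S^{-1}\sum_j\langle\Gamma-\Gamma_j,A_j\rangle\le nS^{-1/2}\le n^{-2}.\tag{B.6}
$$

Let $\bar A_j$ be the expectation of $A_j$ given the earlier simulations. By the Azuma–Hoeffding inequality, except with probability $(2^n+1)e^{-S/(8n^4)}\le\beta$,
$$
S^{-1}\sum_jy^\top(\bar A_j-A_j)y\le n^{-2}\ \text{ for all }y\in\{-1,1\}^n,
\qquad
S^{-1}\sum_j\langle\Gamma_j,A_j-\bar A_j\rangle\le n^{-2}.
$$
On this event, Jensen's inequality and (B.6) with $\Gamma=yy^\top$ give
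$$
E_Z[\{w_z(Z)-u\}^\top y]^2\le S^{-1}\sum_jy^\top\bar A_jy\le\hat v_z.
$$
Convexity extends this to $y\in[-1,1]^n$. If the arm's potential outcomes are $(1+y_i)/2$, its estimation error is $(w_z-u)^\top y/2$, also when $\mathcal E_z$ is empty. Its mean squared error is thus at most $\hat v_z/4$. The triangle inequality over the two arms gives the first claim.

For the second claim, let $w^*$ be the weights of Theorem 3.1(a) with $t=1$, and put $A^*=E(w^*-u)(w^*-u)^\top$. The definition of $w_{\Gamma_j}$ gives $\langle\Gamma_j,\bar A_j\rangle\le\langle\Gamma_j,A^*\rangle$.

Nesterov (1998) proved that $\langle\Gamma,A\rangle\le(\pi/2)\max_{y\in\{-1,1\}^n}y^\top Ay$ for every positive semidefinite $A$ and every correlation matrix $\Gamma$. By Section B.2, this maximum is at most $4(11L_n)^2/N$ for $A=A^*$. Thus
$$
\hat v_z\le2\pi(11L_n)^2/N+3n^{-2}.
$$
Finally, $n^{-2}\le4/N$. $\square$

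### B.7 Proof of Proposition 5.1

Let $U_a\sim\mathrm{Binomial}(2s,1/2)$ count the treated units in block $a$. With probability at least $1/2$, we have $U_a\ge s$. Given this event, a uniformly chosen treated $s$-subset is uniform over all $s$-subsets of the block.

If $B$ contains a fraction $\beta_a$ of the block's outcome units, it is therefore hit there with probability at least $\beta_a/2$. Independence across blocks and symmetry of the arms give $I_z(B)\ge K|B|/(2n)$. Hence $N\ge K/2$.

Now let $s\to\infty$ through multiples of four. Put
$$
j_0=5s/4,\qquad q=P(U_a\ge j_0),\qquad K=\lceil1/q\rceil.
$$
Hoeffding's inequality gives $K\ge e^{s/16}$. Since $2^s\le n\le K4^s$, we have $s=O(\log n)$ and $K\ge n^{1/24}$.

In the treated arm, the Hájek weight of block $a$ is proportional to $\binom{U_a}{s}$. Put $f(j)=\binom jsP(U_a=j)$. For $s<j\le j_0$,
$$
\frac{f(j-1)}{f(j)}=\frac{j-s}{2s-j+1}\le\frac13,
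\qquad\text{so}\qquad
\sum_{j<j_0}f(j)\le\frac q2\binom{j_0}s.
$$

With probability tending to $1/e$, exactly one block has $U_a\ge j_0$. Given this event, the other blocks have expected total unnormalized weight at most
$$
\frac{(K-1)q}{2(1-q)}\binom{j_0}s\le\binom{j_0}s
$$
for large $s$. By Markov's inequality, with probability at least $1/(2e)-o(1)$, one block receives at least a third of the weight.

Give all units in block $a$ the same fully treated outcome, drawn uniformly from $\{0,1\}$ and independently across blocks. Set all other potential outcomes to zero. For any assignment in the event just described, the squared error averaged over these outcomes is at least $(1/3-1/K)^2/4$. The worst-case risk is at least the averaged risk, and so stays bounded away from zero. $\square$

### B.8 Proof of Proposition 5.2

Take two disjoint copies of the block graph with $K=4^s$. Each has $n_0=K\binom{2s}s$ neighborhoods. Create one outcome unit for each pair $(i,j)$ of neighborhoods, one from each copy. Attach it to both neighborhoods and to $3s$ private intervention units. Then $n=n_0^2\le256^s$, and every outcome degree is $5s$. We use $\binom{2s}s\ge4^s/(2\sqrt s)$ below.

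**Step I. A linear estimator.** On the first copy, define
$$
f_i=\frac{2^s}{n_0}\mathbb 1\{i\text{ is fully treated}\},\qquad
g_i=\frac{4^s}{n_0}\mathbb 1\{i\text{ is exactly the treated set of its block}\}.
$$
Both vectors have mean $u_0=n_0^{-1}\mathbf 1_{n_0}$. Also $E\|f\|^2=2^s/n_0$ and $E\|g\|^2=4^s/n_0$.

The total of $f$ on a block is at most $2^s/K$, and that of $g$ is at most $2\sqrt s/K$. Both totals have mean $1/K$. Write $\tilde f=f-u_0$ and $\tilde g=g-u_0$, and let the subscript $(a)$ denote restriction to block $a$. It follows that
$$
\sum_aE\|\tilde f_{(a)}\|_1^2\le4K^{-1/2},\qquad
\sum_aE\|\tilde g_{(a)}\|_1^2\le8\sqrt s/K.\tag{B.7}
$$

Define $f'$ and $g'$ in the same way on the second copy, and put
$$
W=f\otimes g'+g\otimes f'-f\otimes f'.
$$
The first-order terms in $\tilde f$ and $\tilde f'$ cancel:
$$
W-u_0\otimes u_0=\tilde g\otimes u_0+u_0\otimes\tilde g'+\tilde f\otimes\tilde g'+\tilde g\otimes\tilde f'-\tilde f\otimes\tilde f'.
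$$
Pair each of these five terms with any array of outcomes in $[0,1]$. The result is a sum of uncorrelated mean-zero variables, indexed by blocks or by pairs of blocks. By (B.7), each sum has second moment $O(\sqrt s/K)$.

Estimate $\mu_1$ by
$$
\sum_{i,j}W_{ij}\,8^s\,\mathbb 1\{\text{the private units of }(i,j)\text{ are all treated}\}\,Y_{ij}.
$$
Only fully treated units receive nonzero weight, and the estimator is unbiased. The private assignments add variance at most
$$
8^sE\|W\|_F^2\le9\cdot64^s/n_0^2\le36s/K.
$$
Use the symmetric construction for $\mu_0$. The resulting estimator of $\tau$ has worst-case mean squared error $O(s/K)$.

**Step II. Monotone estimators.** Call a block heavy if it has more than $21s/20$ treated units. By Hoeffding's inequality, this has probability at most $e^{-s/400}$. A disjoint family contains at most two outcome units that use any given block.

A block that is not heavy has at most $(21e)^{s/20}$ treated $s$-subsets. Therefore
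$$
M_1([n])\le4Ke^{-s/400}+K^2(21e)^{s/10}8^{-s}\le5Ke^{-s/400},
$$
where we used $K=4^s$ and $(21e)^{1/10}<3/2$.

Proposition 3.1 gives $N=O(s^2Ke^{-s/400})$. Theorem 3.3(b) then gives
$$
R_{\rm mon}\ge c\,e^{s/400}/(s^4K).
$$
The ratio of the risk in Step I to $R_{\rm mon}$ is $O(s^5e^{-s/400})$. Since $n\le256^s$, this is at most $n^{-c}$ for some $c>0$ and all large $s$. $\square$
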